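# Asymptotic Distribution of Constant Gain Minor Component Estimators with a Small Minimum Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary distributions of the modified PAST, LMS type PAST and Krasulina/Reddy (KR) algorithms are analyzed when the minimum eigenvalue $\lambda>0$ may vary with the gain. The inputs are i.i.d. Gaussian, the dimension and the other eigenvalues are fixed, and $\lambda$ stays separated from them. For the modified PAST algorithm with forgetting factor $1-\gamma\to1$, the known normal limit of the eigenvector error holds if and only if $\lambda/\gamma\to\infty$. That of the eigenvalue estimate holds if and only if $\lambda/\sqrt\gamma\to\infty$. When $\lambda/\gamma$ has a finite positive limit, the effective step size converges to a nonzero constant, and the scaled error has a heavy-tailed limit with an explicit covariance. For the LMS type algorithm and the direction of the KR vector, the limit is normal as the step size vanishes, however small $\lambda$ is. It is heavy-tailed as $\lambda\to0$ at every fixed step size below the mean-square stability limit.

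## 1 Introduction

In applications of minor component analysis such as Pisarenko frequency estimation, the minimum eigenvalue is the noise power. It is often no larger than the adaptive gain. A limit theorem in which the gain vanishes and the noise power stays fixed need not describe this situation.

Sakai and Miyagi [1] have calculated normal limits for the modified PAST algorithm [2], its LMS version and the KR algorithm [3]. They use the ODE method [4] with a fixed covariance, and they note that its stability hypothesis is not satisfied. Related analyses are found in [5, 6, 7]. More recently, Gaussian approximations for Oja's algorithm with a small deterministic step have been proved in [8, 9], and [9] allows the noise eigenvalues to vanish. Zhang and Xie [10] have obtained the optimal rate of Gaussian approximation for the stationary law of contractive recursions. These results do not cover a step size which is generated by the estimation error and fails to vanish.

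Here we extend the constant gain results of [1] (its Results 2 and 3) to a variable minimum eigenvalue $\lambda$, under the same i.i.d. Gaussian input model. The rest of the spectrum is fixed and separated from $\lambda$, and the initial value is arbitrary. We find the exact range of validity of both formulas in Result 2 of [1]. At the boundary $\lambda/\gamma\to s\in(0,\infty)$, the step size converges to $1/q_s$, where

$$q_s\Big(1-\sum_{i<n}\frac{\lambda_i}{2(q_s-\lambda_i)}\Big)=s .$$

The scaled error then has the stationary law of an LMS filter with this step size. For $s=0$ we prove only that no nonzero limit exists. The decreasing gain case is not treated.

The sum above comes from the classical mean-square theory of the LMS filter [11]. Heavy tails of linear random recursions go back to Kesten [12] and have been studied for stochastic gradient descent in [13, 14]. Adaptive step sizes which settle near a stability boundary have been reported for other algorithms in [15, 16]. Our contribution is the limit theorem for the nonlinear estimators, including the selection of $q_s$, together with the two sharp thresholds.

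## 2 Minor component analysis

Let $n\ge2$. In the eigenvector basis, the inputs $x(k)$ are i.i.d. $N(0,C)$ with

$$C=\operatorname{diag}(\Lambda,\lambda),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1}),\qquad \lambda_1\ge\dots\ge\lambda_{n-1}>\bar\lambda\ge\lambda>0 .$$

Both $\Lambda$ and $\bar\lambda$ are fixed. Positive constants $c,K$ may change from line to line. They may depend on fixed auxiliary parameters, but not on parameters which vary in a limit.

A prime denotes the value after one update. The estimate is a unit vector $v$, updated by

$$\epsilon=v^Tx,\qquad \psi=x-\epsilon v,\qquad v'=\frac{v-z\psi}{|v-z\psi|}. \tag{1}$$

The modified PAST algorithm, called PAST below, uses $q'=\beta q+\epsilon^2$ and $z=\epsilon/q'$, with $0<\beta<1$ and $q(0)>0$. We put $\gamma=1-\beta$. The eigenvalue estimate is $R=\gamma q$.

The LMS type algorithm uses $z=\mu\epsilon$. The KR update of an unnormalized vector $\bar v$ is $\bar v'=|\bar v|(v-\mu\epsilon\psi)$ with $v=\bar v/|\bar v|$. Its direction therefore follows the LMS type algorithm exactly.

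Put $(p,\kappa)=(\beta q,2)$ for PAST and $(p,\kappa)=(1/\mu,1)$ for LMS. Then

$$v-z\psi=(1+z\epsilon)(v-\theta\epsilon x),\qquad \theta=\frac1{p+\kappa\epsilon^2},\qquad |z|\le\frac{|\epsilon|}p. \tag{2}$$

Since $\psi\perp v$, we have $|v-z\psi|\ge1$, and the angle between $v$ and $v'$ has tangent $|z||\psi|$.

Write $x=(y,\xi)$ and $v=(e,t)$, where $\xi$ and $t$ are the last coordinates. Put $r=v^TCv$ and $g=\lambda_{n-1}-\bar\lambda$. We often use

$$\lambda_{n-1}|e|^2\le r\le\lambda_1,\qquad g|e|^2\le r-\lambda\le\lambda_1|e|^2 .$$

**The stationary law.** Harris' theorem [17] gives a unique stationary law, and convergence in total variation from every initial value, under two conditions. Some function $V\ge0$ must satisfy $EV'\le bV+K$ with $b<1$, and the transition laws from each sublevel set of $V$ must dominate a common nonzero measure.

For PAST, $Eq'\le\beta q+\lambda_1$. The pair $(\epsilon,\psi)$ has a positive continuous density. For $\epsilon\ne0$, the map $\psi\mapsto v'$ is a diffeomorphism onto the open hemisphere around $v$. Hence, for $q\le M$, the transition density is bounded below on $\{v^Tv'\ge1/3,\ M+1\le q'\le M+2\}$. Three such steps cover the sphere, so the theorem applies to the three-step chain. The same argument without $q$ applies to LMS.

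From now on the process is stationary and indexed by all integers. Thus $k\to\infty$ is taken first, as in [1]. By uniqueness, the stationary law is invariant under each coordinate reflection. The error after sign alignment is $(\operatorname{sgn}(t)e,\ |t|-1)$, and $1-|t|\le|e|^2$. It is therefore enough to study $e$.

Let $\lambda\to\lambda_\infty\in[0,\bar\lambda]$ and $\Sigma=\operatorname{diag}\big(\lambda_i/(2(\lambda_i-\lambda_\infty))\big)$. The formulas of [1], given there for fixed $\lambda$, read

$$e/\sqrt\gamma\Rightarrow N(0,\Sigma)\quad\text{(PAST)}, \tag{3}$$

$$(R-\lambda)/(\lambda\sqrt\gamma)\Rightarrow N(0,1)\quad\text{(PAST)}, \tag{4}$$

$$e/\sqrt{\mu\lambda}\Rightarrow N(0,\Sigma)\quad\text{(LMS)}. \tag{5}$$

## 3 The drift approach

For $a>\lambda_1$ define

$$\rho(a)=\sum_{i<n}\frac{\lambda_i}{2(a-\lambda_i)},\qquad Q_a(e)=\sum_{i<n}\frac{e_i^2}{1-\lambda_i/a}.$$

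Let $q_c$ be the root of $\rho=1$. On $(q_c,\infty)$ the function $a(1-\rho(a))$ increases strictly from $0$ to $\infty$. So for $s>0$ there is a unique $q_s>q_c$ with

$$q_s(1-\rho(q_s))=s. \tag{6}$$

The comparison model is the LMS error recursion

$$f'=f-a^{-1}(y^Tf+\sqrt s\,\zeta)\,y, \tag{7}$$

where $y\sim N(0,\Lambda)$ and $\zeta\sim N(0,1)$ are independent. Its mean-square stability limit is the step size $1/q_c$. The following facts are essentially known [11–14], and we include a short proof.

**Lemma 1** (*Linear model*)

(a) For $a>q_c$ and $s>0$, (7) has a unique invariant law $\nu(a,s)$. It has mean zero and covariance
$$\operatorname{diag}\Big(\frac{s}{2(a-\lambda_i)(1-\rho(a))}\Big).$$
Its moment index $\alpha(a)=\sup\{j:E|f|^j<\infty\}$ lies in $(2,\infty)$ and tends to $2$ as $a\downarrow q_c$.

(b) Let $a,s>0$ and $f(0)=0$. Then $J(k)=s+Ef(k)^T\Lambda f(k)$ increases to $s/(1-\rho(a))$ if $a>q_c$, and to $\infty$ otherwise. No other initial value gives a smaller $J(k)$.

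(c) If $s=0$ and $0<a\le q_c$, the only invariant law with finite second moments is the point mass at $0$.

*Proof.* The moments $m_i=Ef_i^2$ obey

$$m_i'=(1-2\lambda_i/a+2\lambda_i^2/a^2)m_i+\lambda_iJ/a^2,\qquad J=s+\textstyle\sum\lambda_im_i. \tag{8}$$

All coefficients are positive. A finite nonnegative fixed point with $J>0$ must satisfy $a>\lambda_1$, $m_i=J/(2(a-\lambda_i))$ and $(1-\rho(a))J=s$. The same calculation gives

$$E[Q_a(f')\mid f]-Q_a(f)=\frac2a\big[\rho(a)s-(1-\rho(a))f^T\Lambda f\big]. \tag{9}$$

For $a>q_c$ the homogeneous recursion thus contracts in mean square. The backward iteration converges in $L^2$ and yields the unique invariant law. Reflection symmetry and (8) give its mean and covariance. Part (b) follows by monotonicity of (8).

In (c), a nonzero law requires $a=q_c$. Then $Q_a(f(k))$ is a stationary martingale, so it is constant in time by strict Jensen's inequality. This is impossible, since for $f\ne0$ the value $Q_a(f')$ is a nonconstant polynomial in $y$.

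It remains to study $\alpha$. Bernoulli's inequality gives

$$(1+u)^{1+\delta}\le1+(1+\delta)u+\delta u^2\qquad(u\ge-1,\ 0<\delta\le1). \tag{10}$$

The increment of $W=1+Q_a(f)$ has conditional second moment at most $KW^2$. By (9) and (10), $E[W'^{1+\delta}\mid f]\le(1-c)W^{1+\delta}+K$ for small $\delta$. Hence $\alpha>2$.

Jensen's inequality gives $E|f_1'|^j\ge E|1-y_1^2/a|^j\,E|f_1|^j$. The first factor exceeds $1$ for large $j$, so $\alpha<\infty$.

Finally fix $j>1$, and put $Q=Q_{q_c}$ and $A=I-yy^T/a$. At $a=q_c$, (9), strict Jensen's inequality and compactness give $EQ(Af)^j\ge(1+c)Q(f)^j$ for all $f$. This persists, with a smaller $c$, for $a$ near $q_c$. Adding the centered noise term only increases the left side. So $\alpha(a)\le2j$ for such $a$. ∎

In the next two lemmas, $E$ is the expectation over the new input, given the current state. Put $\vartheta=E[\theta\epsilon^2]/r$. Then $1/p-6r/p^2\le\vartheta\le1/p$.

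**Lemma 2** (*Local drift*) Let $p\ge a>q_c$ and $Q=Q_a$. For every $v$,

$$EQ(e-\theta\epsilon y)-Q(e)\le2\vartheta\,[\rho(a)r-e^T\Lambda e], \tag{11}$$

$$p\,[EQ(e')-Q(e)]\le2[\rho(a)r-e^T\Lambda e+rQ(e)]+Kr^2/p. \tag{12}$$

Suppose that either $a$ is fixed and $\lambda\to0$, or $a\to\infty$. Put $h=\lambda/a$. There are $\eta_0,\delta>0$ such that eventually, for $|e|\le\eta_0$,

$$EQ(e')-Q(e)\le(-c|e|^2+Kh)/p, \tag{13}$$

$$E(Q(e')+h)^{1+\delta}-(Q(e)+h)^{1+\delta}\le Kh^{1+\delta}/a. \tag{14}$$

*Proof.* With $Z=\epsilon/\sqrt r$, Gaussian regression gives

$$E[y_i\mid\epsilon]=\lambda_ie_i\epsilon/r,\qquad E[y_i^2\mid\epsilon]=\lambda_i+\lambda_i^2e_i^2(Z^2-1)/r .$$

Since $\theta$ decreases with $Z^2$, Chebyshev's association inequality under the weight $Z^2$ gives $E[\theta Z^4]\le3E[\theta Z^2]$. Using also $\theta^2\le\theta/a$, we obtain

$$E(e_i-\theta\epsilon y_i)^2-e_i^2\le\vartheta\,[-2\lambda_i(1-\lambda_i/a)e_i^2+\lambda_ir/a].$$

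Summation with the weights of $Q$ proves (11).

Put $\Delta=(1+z\epsilon)^2Q(e-\theta\epsilon y)-Q(e)$. By (2), $Q(e')-Q(e)\le\Delta$. Since $0\le z\epsilon\le\epsilon^2/p$ and $|e|^2\le Kr$, the factor $(1+z\epsilon)^2$ adds at most $2rQ(e)/p+Kr^2/p^2$ to (11). Replacing $\vartheta$ by $1/p$ costs at most $Kr^2/p^2$. Thus the right side of (12) bounds $pE\Delta$.

For fixed $a$ and $|e|\le\eta_0$, this bound gives

$$pE\Delta\le2\big[\lambda-(1-\rho(a)-K\eta_0^2-K\lambda)\,r\big]. \tag{15}$$

For $a\to\infty$ it gives $pE\Delta\le-2(\lambda_{n-1}-r)|e|^2+Kr/a$. In both cases $pE\Delta\le-c|e|^2+Kh$ if $\eta_0$ is small. This proves (13).

Put $W=Q(e)+h$. Since $r/p\le KW$ and $|z\psi|\le|\epsilon||x|/p$,

$$E\Delta^2\le K(|e|^2r/p^2+r^2/p^4)\le KW^2/p .$$

By (10), the left side of (14) is at most $W^\delta(-cW+Kh+\delta KW)/p$. For small $\delta$ this is at most $Kh^{1+\delta}/a$. ∎

The next estimate is valid on the whole sphere, including the other eigenvectors.

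**Lemma 3** (*Global drift*) Let $M_0=48\lambda_1/g$ and $\Phi_d(v)=-\log(t^2+d|e|^2)$. For each $B\ge1$ there is $p_0$ with the following property. If $p\ge p_0$ and $M_0\lambda/p\le d\le BM_0\lambda/p$, then $0\le\Phi_d\le\log(1/d)$ and

$$E\Phi_d(v')-\Phi_d(v)\le-c|e|^2/p+K\lambda/p^2 .$$

*Proof.* For large $p$ we have $d\le\min(\lambda,1/2)$. Put $D=\operatorname{diag}(d,\dots,d,1)$ and

$$S=v^TDv,\qquad A=\frac{\theta\epsilon\,x^TDv}S,\qquad Y=\theta|\epsilon|\sqrt{\frac{x^TDx}S},\qquad U=\frac{r\lambda}{p^2S}.$$

Then $d\le S\le1$ and $|A|\le Y$. The increment of $\Phi_d$ equals $\log|v-\theta\epsilon x|^2-\log(1-2A+Y^2)$. It is at most

$$-2\theta\epsilon^2+\theta^2\epsilon^2|x|^2+2A-Y^2+2A^2+KY^3+16Y^4\log(S/d). \tag{16}$$

For $Y\le1/2$ this follows from Taylor's formula. For $Y>1/2$ it holds because the increment never exceeds $\log(S/d)$, while the first five terms sum to at least $-2-2Y-Y^2$.

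Since $v^TDCv=\lambda S+d(r-\lambda)$ and $S-d=(1-d)t^2$,

$$E[-2\theta\epsilon^2+2A]=-2\vartheta(r-\lambda)\frac{(1-d)t^2}S\le-\frac{g|e|^2t^2}{2pS}.$$

Gaussian moment bounds give

$$EY^2\ge(1-K/p)U,\qquad EA^2\le3Ut^2/S+Kr/p^2,\qquad EY^j\le KU^{j/2}\quad(j=3,4).$$

Both $U$ and $U\log(S/d)$ are at most $\lambda_1/(M_0p)$. Hence, for large $p$, the mean of (16) is at most

$$-\frac{g|e|^2t^2}{2pS}+\frac{6Ut^2}S-\frac U2+\frac{Kr}{p^2}.$$

If $t^2\le1/2$, the choice of $M_0$ gives $6U\le g|e|^2/(4p)$. If $t^2>1/2$, then $6Ut^2/S\le Kr/p^2$. Finally, $U\ge c|e|^2d/(pS)$ and $t^2+d\ge S$. The mean is therefore at most $-c|e|^2/p+Kr/p^2$. The claim follows from $r\le\lambda+\lambda_1|e|^2$. ∎

## 4 The asymptotic distributions of minor component estimators

We treat four cases together. Each has a reference value $p_*$ of $p$.

| Case | Algorithm | Limit | $p_*$ |
|---|---|---|---|
| P1 | PAST | $\gamma\to0,\ \lambda/\gamma\to\infty$ | $\lambda/\gamma$ |
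| P2 | PAST | $\gamma\to0,\ \lambda/\gamma\to s\in(0,\infty)$ | $q_s$ |
| L1 | LMS | $\mu\to0$ | $1/\mu$ |
| L2 | LMS | $\mu<1/q_c$ fixed, $\lambda\to0$ | $1/\mu$ |

For PAST put $a=(1-\omega)p_*$, where $\omega\in(0,1/2)$ is fixed and small enough that $a>q_c$. For LMS put $a=p_*$. Lemma 2 applies in all four cases. The number $h=\lambda/a$ is of order $\gamma$ for PAST and equals $\mu\lambda$ for LMS. We observe the process over

$$N=\lceil a\,h^{-1-\delta/2}\rceil$$

steps. The scaled error is $f=e/\sqrt\gamma$ for PAST and $f=e/\sqrt{\mu\lambda}$ for LMS.

The variables $Z(k)=\epsilon(k)/\sqrt{r(k-1)}$ are i.i.d. standard normal. For PAST we have $q=\lambda H+F\le\lambda_1H$, where

$$H(k)=\sum_{j\ge0}\beta^jZ(k-j)^2,\qquad F(k)=\sum_{j\ge0}\beta^j\,(r(k-j-1)-\lambda)\,Z(k-j)^2\ge0. \tag{17}$$

Chernoff's bound gives $P(|\gamma H-1|>b)\le2e^{-c/\gamma}$ for each fixed $b>0$.

### 4.1 Confinement near the minor component

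**Lemma 4** For PAST, $P(p<a)\le Ke^{-c/\gamma}$.

*Proof.* In case P1 this follows from $q\ge\lambda H$.

In case P2 choose $a_1\in(a,q_s)$ and $b\in(0,s/4)$ with $a_1+2b<q_s$. Consider (7) with any $q\in[s/2,a_1]$ in place of $a$. By Lemma 1(b) and (6), $\ell^{-1}\sum_{k<\ell}J(k)$ increases with $\ell$ to a limit greater than $q_s$. It is continuous in $q$. By compactness, one fixed $\ell$ makes it exceed $a_1+2b$ for all these $q$.

Put $G=\gamma^{-1}\sum_{k=1}^\ell\epsilon(k)^2$. We claim that for some $M$, eventually,

$$E[\min(G,M)\mid v(0),q(0)]\ge\ell\,(q(0)+b)\qquad\text{whenever }q(0)\le a_1. \tag{18}$$

Otherwise there is a sequence of violating states with $M\to\infty$ and $\gamma\to0$. We may assume that $q(0)\to q$, and that $f(0)$ either converges or tends to infinity. There are three possibilities.

- If $q\le s/2$, then $r\ge\lambda$ shows that the lower limit of the left side is at least $\ell s\ge\ell(q+2b)$.
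- If $|f(0)|\to\infty$, then $G\to\infty$ in probability.
- Otherwise, the first $\ell$ steps of $f$ converge in law to those of (7) with parameter $q$. Fatou's lemma gives a lower limit of at least $\ell(a_1+2b)$.

Each possibility is a contradiction, so (18) holds.

For $q(0)\le a_1$,

$$(q(\ell)-q(0))/\gamma\ge-\ell q(0)+\beta^\ell\min(G,M).$$

The right side is bounded and eventually has conditional mean at least $\ell b/2$. So for a small fixed $u>0$, the function $V=e^{-uq/\gamma}$ contracts in conditional mean by a factor $1-c$ over $\ell$ steps. If $q(0)>a_1$, then $q(\ell)\ge\beta^\ell a_1$. Stationarity gives $cEV\le e^{-u\beta^\ell a_1/\gamma}$. Markov's inequality finishes the proof. ∎

For PAST put $j_0=\lceil1/\gamma\rceil$, and let $\sigma$ be the first $k\ge0$ at which one of the conditions

$$a\le p(k)\le2\lambda_1/\gamma,\qquad \sum_{0\le j<j_0}Z(k-j)^2\ge j_0/2$$

fails. Since $N$ is at most polynomial in $1/\gamma$, Lemma 4 and Chernoff's bound give $P(\sigma\le N)\to0$. For LMS put $\sigma=\infty$.

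**Lemma 5** Fix $\eta>0$. From any stopping time, the conditional mean waiting time until $|e(k)|\le\eta$ or $k\ge\sigma$ is at most a deterministic number $L=o(N)$.

*Proof.* For PAST, suppose that the wait has lasted at least $j_0$ steps. Then $r\ge\lambda_{n-1}\eta^2$ during the last $j_0$ steps. Hence $c_1/\gamma\le p\le2\lambda_1/\gamma$ for a constant $c_1>0$, as long as the wait continues. Lemma 3 with $d=M_0\lambda\gamma/c_1$ gives drift at most $-c\gamma$. Since $\lambda\ge c\gamma$, optional stopping gives $L=K\gamma^{-1}\log(1/\gamma)$.

In case L1 the same argument with $d=M_0h$ gives $L=Ka\log(1/h)$.

In case L2, restart time at $0$ and let $T$ be the waiting time. Define $w=(\tilde e,\tilde t)$ by $w(0)=v(0)$ and $w'=w-\theta(x^Tw)x$. By (2), $v=w/|w|$. For small $\lambda$, (11) and homogeneity give

$$E[|\tilde e(k)|^2;\,T>k]\le K(1-c)^k. \tag{19}$$

Before $T$ we have $|w|\le|\tilde e|/\eta$, and always $\theta|\epsilon|\le K$. By (19), the total variation of $\tilde t$ up to time $T$ has mean at most $K_1\sqrt\lambda$ for a constant $K_1$.

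Suppose that $|t(0)|\ge4K_1\sqrt\lambda$. With probability at least $1/2$, $|\tilde t|\ge2K_1\sqrt\lambda$ up to time $T$. On this event, $T>k$ implies $|\tilde e(k)|\ge2\eta K_1\sqrt\lambda$. By (19), $P(T\le K\log(1/\lambda))\ge1/4$.

Suppose instead that $|t(0)|<4K_1\sqrt\lambda$. Fix a large $K_2$, and then a large $M$. The event

$$1\le|y^Te|\le2,\qquad |y|\le K_2,\qquad M\sqrt\lambda\le|\xi|\le2M\sqrt\lambda$$

has probability bounded below. On it, for small $\lambda$, we have $\theta|\epsilon|\ge c$ and $|v-\theta\epsilon x|\le K$, with constants independent of $M$. Thus $|t'|\ge(cM-4K_1)\sqrt\lambda/K\ge4K_1\sqrt\lambda$. Repeated trials give $L=K\log(1/\lambda)$. In every case $L=o(N)$. ∎

**Lemma 6** Let $\tau$ be the first $k\ge0$ with $k\ge\sigma$ or $|e(k)|>\eta_0$. Then $P(\tau\le N)\to0$. This holds for every sufficiently small fixed $\eta_0$.

*Proof.* Let $0<\eta'<\eta\le\eta_0$, and start from a stopping time at which $|e|\le\eta'$. By (14) and optional stopping, the conditional probability that $|e|$ exceeds $\eta$ by time $\min(N,\sigma)$ is at most

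$$\frac{(K\eta'^2+h)^{1+\delta}+KNh^{1+\delta}/a}{\eta^{2+2\delta}}\le K(\eta'/\eta)^2+o(1). \tag{20}$$

Choose $\eta'$ so that this is eventually at most $1/2$. Consider successive waiting periods for the event $|e|\le\eta'$. The first starts at time $0$, and each later one starts when $|e|$ next exceeds $\eta$. The mean number of these periods before $\min(N,\sigma)$ is at most $2$. They contain all times before $\min(N,\sigma)$ at which $|e|>\eta$. By stationarity and Lemma 5,

$$P(|e|>\eta)\le2L/N+P(\sigma\le N)\to0 .$$

Thus $e\to0$ in probability. Now apply (20) at time $0$ with $\eta=\eta_0$, and let $\eta'\downarrow0$. ∎

### 4.2 The step size and tightness

For a stationary process $X\ge0$, write

$$\langle X\rangle=\frac1N\sum_{k=0}^{N-1}E[X(k);\,k<\tau].$$

Since $P(X>M)\le\langle X\rangle/M+P(\tau\le N)$, a bound on $\langle X\rangle$ implies $X=O_P(1)$. Summing (13) up to $\min(\tau,N)$ gives

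$$\langle|e|^2/p\rangle\le K/N+Kh/a\le Kh/a. \tag{21}$$

We next show that $p/p_*\to1$ in probability for PAST. On $\{\tau>N\}$,

$$\sum_{k<N}\frac{\epsilon(k+1)^2}{p(k)}\ge\sum_{k<N}\log\frac{q(k+1)}{\beta q(k)}\ge N\gamma-K\log(1/\gamma).$$

Since $N\gamma\ge c\gamma^{-\delta/2}$, taking expectations gives

$$\langle r/p\rangle\ge\gamma(1-o(1)). \tag{22}$$

In case P1, (21) and (22) give $\langle\lambda/p\rangle\ge\gamma(1-o(1))$. Hence $\liminf E[p_*/p;\,p\ge a]\ge1$.

In case P2, summing (15) gives

$$(1-\rho(a)-K\eta_0^2-o(1))\langle r/p\rangle\le\lambda\langle1/p\rangle+K/N .$$

We use (22) and (6), and let $\eta_0\downarrow0$. The result is

$$\liminf E[p_*/p;\,p\ge a]\ge\frac{1-\rho(a)}{1-\rho(q_s)}.$$

In both cases the lower bound tends to $1$ as $\omega\downarrow0$. On the other hand, for each $b>0$,

$$E[p_*/p;\,p\ge a]\le\frac1{1-\omega}-\frac b{1+b}\,P\big(p>(1+b)p_*\big).$$

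Since $\omega$ is arbitrary, the last probability tends to zero. Together with Lemma 4 this proves

$$p/p_*\to1\quad\text{in probability}. \tag{23}$$

For LMS, (23) is trivial. By (21) and (23), $f$ is tight in all four cases.

### 4.3 The eigenvector error

In cases P2 and L2, $e\to0$ and $\epsilon\to0$ in probability. By (1) and (23), one update of $f$ converges to (7) with $a=p_*$. The noise variance is $s$ in case P2 and $1/\mu$ in case L2. Every subsequential limit is therefore invariant for (7). By Lemma 1 it equals $\nu(q_s,s)$ or $\nu(1/\mu,1/\mu)$, respectively.

In cases P1 and L1, $p_*\to\infty$ and $f=e/\sqrt{h_*}$ with $h_*=\lambda/p_*$. Assume that $\lambda\to\lambda_\infty$. Let $\phi$ be smooth and supported in $|f|\le M/2$. By Lemma 4, the event $p<p_*/2$ has probability $o(1/p_*)$ and can be discarded.

For $|f|\le M$ we have $r/h_*=p_*+O(1)$. Gaussian regression in (1) gives, uniformly and conditionally on the state,

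$$\begin{aligned}
E[f'-f]&=-(\Lambda-\lambda I)f/p+o(1/p_*),\\
E[(f'-f)(f'-f)^T]&=p_*\Lambda/p^2+o(1/p_*),\\
E|f'-f|^3&=O(p_*^{-3/2}).
\end{aligned}$$

The normalizing factor $(1+z^2|\psi|^2)^{-1/2}$ contributes only $O(p_*^{-2})$ here.

For $|f|>M$, entering the support of $\phi$ requires $|\epsilon||x|/p\ge|e'-e|\ge|e|/2$. By the fourth moment bound, this has probability at most $K\big(r/(p_*^2|e|^2)\big)^2=O(p_*^{-2})$.

We multiply the identity $E[\phi(f')-\phi(f)]=0$ by $p_*$ and use Taylor's formula and (23). Every subsequential limit $\pi$ then satisfies

$$\int\sum_{i<n}\Big[-(\lambda_i-\lambda_\infty)f_i\,\partial_i\phi+\frac{\lambda_i}2\,\partial_i^2\phi\Big]d\pi=0 .$$

A probability measure which annihilates an Ornstein–Uhlenbeck generator on all smooth compactly supported functions is stationary for that process [18, Theorem 4.9.17]. Hence $\pi=N(0,\Sigma)$.

It remains to consider PAST with $\lambda/\gamma\to0$. Suppose that $f$ converges in law along a subsequence. Then $Er\to0$, and we may assume that $(f,p)$ converges in law on $\mathbb R^{n-1}\times[0,\infty]$.

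Fix $a>q_c$ and $M>0$. Apply stationarity to $(p-a)_+\min(Q_a(f),M)$. The first factor increases by at most $\epsilon^2$ in one step. The second cannot increase when $Q_a(f)\ge M$. Therefore (13) gives

$$c\,E\big[(1-a/p)_+|f|^2;\ Q_a(f)<M\big]\le K\lambda/\gamma+M\,Er\to0 .$$

Since $a$ and $M$ are arbitrary, the limit satisfies $f=0$ on $\{p>q_c\}$.

By (17), $\log q$ is integrable, so stationarity gives $E\log(1+\epsilon^2/p)=-\log\beta$. This implies $E\min(r/p,1)\le K\gamma$. By Fatou's lemma, the limit satisfies $f=0$ on $\{p=0\}$ and $E[|f|^2/p;\,p>0]<\infty$.

Finally, test stationarity with $\phi(f)\chi(p)$, where $\chi$ is continuous with compact support in $(0,\infty)$. We have $\chi(p')-\chi(p)\to0$ in probability. So in the limit, given $p\in(0,q_c]$, the law of $f$ is invariant for (7) with $a=p$ and $s=0$. Lemma 1(c) gives $f=0$ there as well.

We have proved the following two results, under the assumptions of Section 2.

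**Result 1** (*Modified PAST, eigenvector*) Let $\gamma\to0$ and $\lambda\to\lambda_\infty\in[0,\bar\lambda]$.

(i) If $\lambda/\gamma\to\infty$, then $R/\lambda\to1$ in probability and (3) holds.

(ii) If $\lambda/\gamma\to s\in(0,\infty)$, then $q\to q_s$ and $R/\lambda\to q_s/s>1$ in probability, and

$$\frac e{\sqrt\gamma}\Rightarrow\nu(q_s,s),\qquad \operatorname{cov}\nu(q_s,s)=\operatorname{diag}\Big(\frac{q_s}{2(q_s-\lambda_i)}\Big).$$

The moment index of this law is finite, exceeds $2$, and tends to $2$ as $s\downarrow0$.

(iii) If $\lambda/\gamma\to0$, the only possible subsequential limit in law of $e/\sqrt\gamma$ is the point mass at $0$.

In particular, (3) holds if and only if $\lambda/\gamma\to\infty$.

**Result 2** (*LMS type PAST and the KR direction*) If $\mu\to0$ and $\lambda\to\lambda_\infty\in[0,\bar\lambda]$, then (5) holds, with no condition relating $\lambda$ to $\mu$. If $0<\mu<1/q_c$ is fixed and $\lambda\to0$, then $e/\sqrt{\mu\lambda}\Rightarrow\nu(1/\mu,1/\mu)$. This law has a finite moment index and covariance

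$$\operatorname{diag}\Big(\frac1{2(1-\mu\lambda_i)(1-\rho(1/\mu))}\Big).$$

### 4.4 The eigenvalue estimate

By (17),

$$\frac{R-\lambda}{\lambda\sqrt\gamma}=\frac{\gamma H-1}{\sqrt\gamma}+\frac{\sqrt\gamma}\lambda F. \tag{24}$$

The first term has variance $2/(1+\beta)$ and converges to $N(0,1)$ by Lyapunov's central limit theorem.

Suppose that $\lambda/\sqrt\gamma\to\infty$, so that case P1 applies. The ratio $u=F/q\in[0,1]$ satisfies

$$u'=u-\frac{\epsilon^2}{q'}\,u+\frac{(r-\lambda)Z^2}{q'} .$$

For large $p$, the conditional mean of $\epsilon^2/q'$ is at least $\lambda/(2p)$. Summation and (21) give $\langle\lambda u/p\rangle\le K\gamma/p_*$, that is, $\langle p_*^2F/(pq)\rangle\le K$. By (23), $F=O_P(1)$. Thus (4) holds.

Conversely, assume (4). The left side of (24) and its first term have the same limit, and the second term is nonnegative. Comparing expectations of the arctangent shows that $\sqrt\gamma F/\lambda\to0$ in probability. Concavity, (17) and stationarity give

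$$E\min\Big(\frac{(r-\lambda)Z^2}{\lambda\sqrt\gamma},1\Big)\le E\min\Big(\frac{\sqrt\gamma F}\lambda,1\Big)\to0 ,$$

where $Z$ is independent of $r$. Hence

$$|e|^2=o_P(\lambda\sqrt\gamma). \tag{25}$$

Suppose that $\lambda/\gamma$ is bounded along a subsequence. Then (4) gives $q=O_P(1)$. By (25), the angle between $v$ and $v'$ is $o_P(\sqrt\lambda)$. But its tangent is at least $\sqrt\lambda\,|Z||\psi|/q'$, and $|\psi|-|y|\to0$ in probability. This is a contradiction, so $\lambda/\gamma\to\infty$.

By Result 1(i), every subsequence now has a further subsequence along which $|e|^2/\gamma$ has an almost surely positive limit in law. Then (25) forces $\lambda/\sqrt\gamma\to\infty$. This proves the last result.

**Result 3** (*Modified PAST, eigenvalue*) Let $\gamma\to0$ and $0<\lambda\le\bar\lambda$. Under the assumptions of Section 2, (4) holds if and only if $\lambda/\sqrt\gamma\to\infty$.

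## 5 Numerical values

Table 1 evaluates Result 1 for $\Lambda=\operatorname{diag}(0.9,0.8,\dots,0.1)$, the spectrum used in [1]. Here $q_c\approx2.90$. The entries are calculated from (6) and are not simulation results.

| $s$ | $q_s$ | limit of $R/\lambda$ | variance of the limit of $e_1/\sqrt\gamma$ |
|---|---|---|---|
| $\infty$, with $\lambda\to0$ | – | 1 | 0.500 |
| 10 | 12.37 | 1.24 | 0.539 |
| 1 | 3.72 | 3.72 | 0.659 |
| 0.1 | 2.98 | 29.8 | 0.716 |

Table 1: Limit values for the modified PAST algorithm. The first row agrees with the formulas of [1].

The minimum eigenvalue $0.01$ used in [1], combined with $\beta=0.99$, corresponds to $s=1$. In this limit, $R$ overestimates the eigenvalue by a factor of about $3.7$.

## 6 Conclusions

For i.i.d. Gaussian inputs with a separated minimum eigenvalue and the rest of the spectrum fixed, the normal limits of the constant gain modified PAST algorithm have two different sharp ranges. They are $\lambda\gg1-\beta$ for the eigenvector and $\lambda\gg\sqrt{1-\beta}$ for the eigenvalue. When $\lambda$ is proportional to $1-\beta$, the algorithm selects the nonvanishing step size given by (6), and its error has a heavy-tailed limit with finite variance. The LMS type algorithm and the KR direction have no corresponding threshold as $\mu\to0$.

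All covariances above are those of the limit laws, and convergence of moments is not claimed. Tightness of the scaled PAST error for $\lambda\ll1-\beta$ is left open.

## References

[1] H. Sakai and S. Miyagi, "Asymptotic distribution of a single minor component estimator."

[2] H. Sakai and K. Shimizu, "A new adaptive algorithm for minor component analysis," Signal Processing, vol. 71, 1998.

[3] V. U. Reddy, B. Egardt, and T. Kailath, "Least squares type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method," IEEE Trans. Acoust., Speech, Signal Processing, vol. 30, pp. 399–405, 1982.

[4] A. Benveniste, M. Métivier, and P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer-Verlag, 1990.

[5] B. Yang and F. Gersemsky, "Asymptotic distribution of recursive subspace estimators," Proc. ICASSP '96.

[6] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," IEEE Trans. Signal Processing, vol. 46, 1998.

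[7] V. Solo and X. Kong, "Performance analysis of adaptive eigenanalysis algorithms," IEEE Trans. Signal Processing, vol. 46, pp. 636–646, 1998.

[8] R. Lunde, P. Sarkar, and R. Ward, "Bootstrapping the error of Oja's algorithm," Proc. NeurIPS, 2021.

[9] H. Xu and H. Li, "Inference and uncertainty quantification for streaming r-PCA," arXiv:2608.18374, 2026.

[10] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[11] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," IEEE Trans. Acoust., Speech, Signal Processing, vol. 33, pp. 222–230, 1985.

[12] H. Kesten, "Random difference equations and renewal theory for products of random matrices," Acta Math., vol. 131, pp. 207–248, 1973.

[13] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "The heavy-tail phenomenon in SGD," arXiv:2006.04740, 2020.

[14] E. Damek and S. Mentemeier, "Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations," arXiv:2403.13868, 2024.

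[15] J. M. Cohen et al., "Adaptive gradient methods at the edge of stability," arXiv:2207.14484, 2022.

[16] I. Lavie, C. Lauditi, and C. Pehlevan, "A solvable model of adaptive learning rate rescaling: acceleration, stability & scaling," arXiv:2610.06701, 2026.

[17] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, pp. 109–117, 2011.

[18] S. N. Ethier and T. G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.
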